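# A Short Proof of the Limit Law of the Bootstrap Bandwidth Selector with an *h*-Dependent Pilot

Claude

*Autonomous unpublished manuscript*

**Keywords:** bootstrap bandwidth choice, characteristic function, Hoeffding decomposition, kernel density estimation, pilot bandwidth

**AMS:** 62G07, 62G20

## Abstract

Chacón (2007, Theorem 3) states that the bootstrap bandwidth selector with pilot bandwidth $g=C_0(h)n^{-1/l}$ is asymptotically normal, at one of three rates determined by the orders of the two kernels. We give a short proof under the same conditions on the kernels and the density. It applies to the global minimizer over all $h>0$ and yields the three variances. The first-order condition is written in the frequency domain, where the pilot disappears from its linear part and becomes constant in its degenerate part. The function $C_0$ is taken to be positive and continuous, and the two asymptotic conditions on it are read as limits as $h\to0$. An example shows that the statement is false if they are imposed only at the optimal bandwidths, as a literal reading would have it.

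## 1. Introduction

Smoothed bootstrap methods choose the bandwidth $h$ of a kernel density estimator by minimizing an estimate of the error built with a second, pilot, bandwidth $g$. Hall, Marron and Park (1992) showed that such methods can reach the relative rate $n^{-1/2}$, and Jones, Marron and Park (1991) studied pilots that depend on $h$. Chacón (2007) optimizes $g$ for each fixed $h$ and announces the limit law of the resulting selector. The journal account of that work is Chacón, Montanero and Nogales (2008). We did not have access to its full text, so we compare our argument with the customary one for results of this kind (see Hall and Marron, 1987, and the first two papers above).

That argument localizes the selector, expands the derivative of the criterion, controls the second derivative at a random point, and computes the bias and variance of the first derivative. Here the localization is only to $h\to0$, and one expansion of the first derivative then gives both the consistency and the limit law. We need no second derivative of the criterion, no discretization of the range of $h$, and none of the mean square error expansions of Chacón (2007). The three rates are separated only in the last step. The only non-elementary result quoted is the martingale central limit theorem.

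The tools have earlier sources. The frequency-domain form of bandwidth criteria follows Chiu (1991), and the decomposition is that of Hoeffding (1948). The first-order condition is treated like the equation of Sheather and Jones (1991). The martingale computation in Lemma 4 is that of Hall (1984). Bounding a supremum through moments of a derivative is a standard device, recently applied to cross-validation by Lee, Ryu, Lee and Jeon (2026).

## 2. Bootstrap bandwidth selection

Let $X_1,\dots,X_n$ be independent with density $f$, and let $K$ and $L$ be kernels, that is, symmetric integrable functions with integral one. Write $\alpha_h(x)=\alpha(x/h)/h$, $R(\alpha)=\int\alpha^2$, $\bar L=L*L$ and $\tilde K=(1-n^{-1})K*K-2K$. The mean integrated squared error of $n^{-1}\sum_iK_h(\cdot-X_i)$ equals $R(f)+M(h)$, where

$$M(h)=\frac{R(K)}{nh}+R_{\tilde K,h}(f),\qquad R_{\tilde K,h}(f)=\int(\tilde K_h*f)f .$$

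For a pilot bandwidth $g=g_n(h)$, the bootstrap criterion without diagonal terms is

$$M^*(h)=\frac{R(K)}{nh}+T(h),\qquad T(h)=\frac1{n(n-1)}\sum_{i\ne j}(\tilde K_h*\bar L_g)(X_i-X_j).$$

Let $h_{0n}$ be any minimizer of $M$ on $(0,\infty)$. Let $H^*$ be any measurable choice of a minimizer of $M^*$ on $(0,\infty)$, defined arbitrarily when there is none.

## 3. Exact formulas

Put $\varphi_\alpha(t)=\int e^{itx}\alpha(x)\,dx$ and $d\mu=dt/(2\pi)$. Let $\varphi_n$ be the empirical characteristic function, and set

$$\varphi=\varphi_f,\qquad\kappa=\varphi_K,\qquad\tilde\kappa=(1-n^{-1})\kappa^2-2\kappa,\qquad\lambda=\varphi_L^2 .$$

Under the conditions of Section 4, Fourier inversion gives

$$T(h)=\int\tilde\kappa(ht)\lambda(gt)U_n(t)\,d\mu,\qquad R_{\tilde K,h}(f)=\int\tilde\kappa(ht)|\varphi(t)|^2d\mu,\tag{1}$$

where $U_n(t)=\binom n2^{-1}\sum_{i<j}\cos t(X_i-X_j)$.

For a bounded even function $w$, let

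$$\Gamma_w(x,y)=w(x-y)-(w*f)(x)-(w*f)(y)+\int(w*f)f .$$

The variables $\Gamma_w(X_i,X_j)$, $i<j$, are centred and uncorrelated, with variance at most $\mathbb E\,w(X_1-X_2)^2$. Taking $w(x)=\cos tx$ gives the Hoeffding decomposition $U_n=P_n+Q_n$, where

$$P_n(t)=2\operatorname{Re}\{\varphi_n(t)\varphi(-t)\}-|\varphi(t)|^2,\qquad Q_n(t)=\binom n2^{-1}\sum_{i<j}\Gamma_w(X_i,X_j).$$

Since $P_n(t)-|\varphi(t)|^2=2\operatorname{Re}\{(\varphi_n-\varphi)(t)\varphi(-t)\}$, we have

$$|P_n|\le3|\varphi|,\qquad\mathbb E\big|P_n-|\varphi|^2\big|\le2n^{-1/2}|\varphi|,\qquad\mathbb E|Q_n|\le2/n .\tag{2}$$

If $a\in L^1\cap L^2$ is real and even and $w(x)=\int a(t)\cos(tx)\,d\mu$, then, by Fubini's and Plancherel's theorems,

$$n\int aQ_n\,d\mu=\frac2{n-1}\sum_{i<j}\Gamma_w(X_i,X_j),\qquad\mathbb E\Big(n\int aQ_n\,d\mu\Big)^2\le4\|f\|_\infty\int a^2d\mu .\tag{3}$$

## 4. Asymptotics

Let $m_j(\alpha)=\int x^j\alpha(x)\,dx/j!$. The order of a kernel is the first $j\ge1$ with $m_j\neq0$; by symmetry it is even. The first four conditions below are those of Chacón (2007).

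**(K1)** The orders of $K$ and $L$ are $k$ and $l$, and $x^{2k+2}K(x)$ and $x^{l+2}L(x)$ are integrable.

**(K2)** The derivatives of $K$ up to order $l+2$ are bounded and continuous, and $K,K',\dots,K^{(l+1)}$ vanish at infinity.

**(K3)** The derivatives of $L$ up to order $2k$ are continuous and integrable.

**(D)** The derivatives of $f$ up to order $2k+l+2$ are bounded and integrable.

**(G)** $g_n(h)=C_0(h)n^{-1/l}$, where $C_0$ is positive and continuous on $(0,\infty)$ and differentiable for small $h$. As $h\to0$, $C_0(h)\to\bar C_0\in(0,\infty)$ and $C_0'(h)/C_0(h)=O(h^{2k-1})$.

Define

$$c_0=\left\{\frac{R(K)}{2k\,m_k(K)^2R(f^{(k)})}\right\}^{1/(2k+1)},\qquad\Psi(x)=\frac d{dx}\{x\,(K*K-2K)(x)\}.$$

**Theorem.** *Assume (K1)–(K3), (D) and (G). Then $h_{0n}$ exists for large $n$, $h_{0n}\sim c_0n^{-1/(2k+1)}$, and $M^*$ attains its minimum with probability tending to one. Moreover,*

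$$n^r\Big(\frac{H^*}{h_{0n}}-1\Big)\xrightarrow{d}N(0,\sigma^2),$$

*where:*

*i) if $2\le l\le2k$, then $r=\dfrac1{4k+2}$ and $\sigma^2=\dfrac{2c_0R(f)R(\Psi)}{(2k+1)^2R(K)^2}$;*

*ii) if $2k+2\le l\le4k$, then $r=\dfrac{2l-4k-1}{2l}$ and $\sigma^2=\dfrac{2R(f)R(\bar L^{(2k)})}{(2k+1)^2\,\bar C_0^{4k+1}R(f^{(k)})^2}$;*

*iii) if $l\ge4k+2$, then $r=\dfrac12$ and $\sigma^2=\dfrac{4\operatorname{Var}f^{(2k)}(X_1)}{(2k+1)^2R(f^{(k)})^2}$.*

For $k=2$, the variance in i) is that of cross-validation (Hall and Marron, 1987), and the variance in iii) is the lower bound of Fan and Marron (1992).

Chacón (2007) writes the pilot condition as

$$C_0(h_{0n})\sim\bar C_0,\qquad C_0'(h_{0n})/C_0(h_{0n})\sim\gamma_0h_{0n}^{2k-1}.\tag{4}$$

We read (4) as describing the differentiable function $C_0$ near zero. Since $h_{0n}\sim c_0n^{-1/(2k+1)}$, this is the same as requiring (4) along every sequence equivalent to $h_{0n}$, and it implies (G). Section 6 shows that (4) along the single sequence $h_{0n}$ is not enough.

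## 5. Proofs

The assumptions of the Theorem are in force, and $C$ denotes constants free of $n$, $h$, $t$, $u$ and the sample. Write $\dot\alpha(u)=u\alpha'(u)$ and

$$\psi=2(\kappa-1)\dot\kappa,\qquad\rho(u)=\frac{\psi(u)}{u^{2k}},\qquad\bar g=\bar C_0n^{-1/l},\qquad\xi_n=\int\frac{|Q_n(t)|}{1+\bar g^2t^2}\,dt .$$

By (2), $\mathbb E\xi_n\le Cn^{-1+1/l}$.

**Lemma 1.**

*a) $\rho$ is bounded and Lipschitz, $\rho(0)=2k\,m_k(K)^2$, $|\dot\kappa(u)|\le C|u|^k$ and $|\dot\psi(u)|\le Cu^{2k}$.*

*b) $\dot\kappa$ and $\psi$ are bounded and integrable, and $\dot\psi\in L^2$.*

*c) $|\lambda(u)-1|+|\dot\lambda(u)|\le C|u|^l$ and $(1+u^{2k})\lambda(u)+|\dot\lambda(u)|\le C/(1+u^2)$.*

*d) $\int(1+|t|)^{2k+l}|\varphi(t)|\,dt<\infty$.*

*Proof.* By (K1) and Taylor's formula with integral remainder, $(\kappa-1)/u^k$, $\kappa'/u^{k-1}$ and $\kappa''/u^{k-2}$ are bounded and Lipschitz. The first two take the values $\pm m_k(K)$ and $\pm k\,m_k(K)$ at zero, with the same sign. This proves a), because

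$$\dot\psi=2\dot\kappa^2+2(\kappa-1)(\dot\kappa+u^2\kappa'').$$

The same Taylor argument for $\varphi_L$ gives the first bound in c). Integration by parts gives $|\varphi_L(u)|\le C(1+|u|)^{-2k}$ and $|\varphi(t)|\le C(1+|t|)^{-2k-l-2}$. As $\varphi_L'$ is bounded and $k\ge2$, the rest of c) and d) follow.

For b), let $v(x)=(1+x^4)\chi(x/N)$, where $N\ge1$ and $\chi\ge0$ is smooth, compactly supported and equal to one near zero. Since $K$ has four bounded derivatives, for $j=0,1,2$,

$$\int v\,(K^{(j)})^2=(-1)^j\int K\,(vK^{(j)})^{(j)}\le C\int(1+x^4)|K|,$$

uniformly in $N$. Letting $N\to\infty$ shows that $xK$ and $x^2K$ lie in $L^2$ together with their first two derivatives. Hence $(1+u^2)\kappa'$ and $(1+u^2)\kappa''$ lie in $L^2$. By the Cauchy–Schwarz inequality $\dot\kappa$ and its derivative are integrable, so $\dot\kappa$ is also bounded. The formulas for $\psi$ and $\dot\psi$ now give b). ∎

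**Lemma 2.** *We have $\sup_{h>0}|M^*(h)-M(h)|\to0$ in probability. Minimizers of $M$ exist for large $n$, and minimizers of $M^*$ exist with probability tending to one. Also $h_{0n}\to0$, and $H^*\to0$ in probability.*

*Proof.* Fix $B>0$. For $h\le B$, the ratio $g/\bar g$ lies between two positive constants. Insert

$$\lambda(gt)U_n-|\varphi|^2=\lambda(gt)Q_n+\{\lambda(gt)-1\}P_n+(P_n-|\varphi|^2)$$

in (1). By (2) and Lemma 1 c), d),

$$\sup_{h\le B}|M^*-M|\le C_B\Big(\xi_n+n^{-1}+\int\big|P_n-|\varphi|^2\big|\,dt\Big)=o_p(1).$$

For $h>B$, both $|T(h)|$ and $|R_{\tilde K,h}(f)|$ are at most $C/B$, because $\tilde K$ is uniformly bounded and $\bar L$ is integrable. Letting $B\to\infty$ proves the first claim.

Next, $R(f)+M(h)$ is at least the integrated squared bias $\int\{1-\kappa(ht)\}^2|\varphi|^2d\mu$. This function of $h$ is positive and continuous and tends to $R(f)$ at infinity, so it is bounded away from zero on each $[\delta,\infty)$. On the other hand, $R(f)+M(n^{-1/2})\to0$ by (1). Thus $M(n^{-1/2})<\inf_{h\ge\delta}M(h)$ for large $n$, and by the first claim the same holds for $M^*$ with probability tending to one. For fixed $n$, both criteria are continuous and tend to $+\infty$ as $h\to0$. Their minima are therefore attained, and only in $(0,\delta)$. ∎

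The next lemma is the main step. For $h\ge0$ define

$$\theta(h)=\int t^{2k}\rho(ht)|\varphi(t)|^2d\mu,\qquad\hat\theta(h)=\int t^{2k}\rho(ht)P_n(t)\,d\mu,$$

$$W(h)=nh\int\psi(ht)\lambda(\bar gt)Q_n(t)\,d\mu .$$

The pilot does not appear in $\hat\theta$, and in $W$ it does not depend on $h$.

**Lemma 3.** *There is $\delta_0>0$ such that, for $0<h\le\delta_0$ and with non-random constants in the $O$ terms,*

$$nh^2T'(h)=nh^{2k+1}\hat\theta(h)+W(h)+O\big(h^{k+1}+(nh^{2k+1}+h)\xi_n\big),\tag{5}$$

$$nh^2\frac d{dh}R_{\tilde K,h}(f)=nh^{2k+1}\theta(h)+O(h^{k+1}).\tag{6}$$

*Proof.* Let $\eta(h)=hC_0'(h)/C_0(h)$. By (G) and the mean value theorem, there is $\delta_0\le1$ such that $|\eta(h)|+|\log(g/\bar g)|\le Ch^{2k}$ on $(0,\delta_0]$. Lemma 1 allows us to differentiate (1) under the integral sign. This gives $hT'(h)=\int a_hU_n\,d\mu$, where

$$a_h(t)=\psi(ht)\lambda(gt)-\tfrac2n(\kappa\dot\kappa)(ht)\lambda(gt)+\eta(h)\tilde\kappa(ht)\dot\lambda(gt).$$

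We estimate these three terms in two ways. The power bounds in Lemma 1 a), c), together with $g^l\le C/n$, give

$$|a_h(t)-\psi(ht)|\le Cn^{-1}h^k(1+|t|)^{2k+l}.\tag{7}$$

The decay bound in Lemma 1 c) gives $|\lambda(gt)-\lambda(\bar gt)|\le C|\log(g/\bar g)|/(1+\bar g^2t^2)$. Since $\psi$, $\kappa\dot\kappa$ and $\tilde\kappa$ are bounded, it also gives

$$|a_h(t)-\psi(ht)\lambda(\bar gt)|\le C\,\frac{h^{2k}+n^{-1}}{1+\bar g^2t^2}.\tag{8}$$

Integrate (7) against $|P_n|\le3|\varphi|$, using Lemma 1 d), and integrate (8) against $|Q_n|$. Multiplying by $nh$ yields (5). The proof of (6) is the same, with $\lambda\equiv1$, $P_n$ replaced by $|\varphi|^2$, and no $Q_n$. ∎

We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Let $Y_{n1},\dots,Y_{nn}$ be martingale differences with respect to $\mathcal F_j=\sigma(X_1,\dots,X_j)$. If $\sum_j\mathbb EY_{nj}^4\to0$ and $\sum_j\mathbb E(Y_{nj}^2\mid\mathcal F_{j-1})$ tends in probability to a constant $s^2$, then $\sum_jY_{nj}\xrightarrow{d}N(0,s^2)$.

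**Lemma 4.** *Let $\alpha_n$ be real even functions converging pointwise to $\alpha$, with $\sup_n|\alpha_n|$ bounded and integrable. If $b\to0$ and $nb\to\infty$, then*

$$n\sqrt b\int\alpha_n(bt)Q_n(t)\,d\mu\xrightarrow{d}N\big(0,R(f)R(\alpha)/\pi\big).$$

*Proof.* Apply (3) with $a(t)=\sqrt b\,\alpha_n(bt)$, and write $\Gamma=\Gamma_w$. Here $w(x)=b^{-1/2}w_n(x/b)$, where the functions $w_n(z)=\int\alpha_n(t)\cos(tz)\,d\mu$ are uniformly bounded and converge in $L^2$. Also $|w*f|\le\int|a\varphi|\,d\mu\le C\sqrt b$. The density $p$ of $X_1-X_2$ is bounded and continuous, with $p(0)=R(f)$. Therefore, with $\Gamma$ evaluated at $(X_1,X_2)$,

$$\mathbb E\Gamma^2=\int w_n(z)^2p(bz)\,dz+O(b)\to\frac{R(f)R(\alpha)}{2\pi},\qquad\mathbb E\Gamma^4\le\frac Cb\,\mathbb E\Gamma^2=o(n).$$

Let $G(x,y)=\mathbb E\,\Gamma(x,X_1)\Gamma(y,X_1)$. For fixed $y$, the function $q=\Gamma(y,\cdot)f$ has integral zero, so $G(\cdot,y)=w*q-\mathbb E(w*q)(X_1)$. By Plancherel's theorem and $|a|\le C\sqrt b$,

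$$\mathbb E\,G(X_1,y)^2\le\|f\|_\infty R(w*q)\le Cb\,R(q)\le Cb\,\mathbb E\,\Gamma(y,X_1)^2 .$$

Hence $\mathbb E\,G(X_1,X_2)^2\to0$.

The statistic is the sum of the martingale differences $Y_{nj}=\frac2{n-1}\sum_{i<j}\Gamma(X_i,X_j)$. Given $X_j$, the terms of $Y_{nj}$ are independent and centred, so $\sum_j\mathbb EY_{nj}^4\le Cn^{-1}\mathbb E\Gamma^4\to0$. The sum of the conditional variances is

$$\frac4{(n-1)^2}\Big\{\sum_i(n-i)G(X_i,X_i)+2\sum_{i<j}(n-j)G(X_i,X_j)\Big\}.$$

Its mean is $\frac{2n}{n-1}\mathbb E\Gamma^2$. Within each sum the terms are uncorrelated, so its variance is at most $C\{n^{-1}\mathbb E\Gamma^4+\mathbb E\,G(X_1,X_2)^2\}\to0$. The martingale central limit theorem applies. ∎

**Proof of the Theorem.** Write $h_0=h_{0n}$ and $H=H^*$. By Lemma 2, for large $n$ and with probability tending to one, $h_0$ and $H$ are stationary points in $(0,\delta_0)$. Then the left side of (5) at $H$ and the left side of (6) at $h_0$ both equal $R(K)$.

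By (2) and Lemma 1 a), d), the functions $\theta$ and $\hat\theta$ are Lipschitz with a non-random constant. Also $\theta(0)=\rho(0)R(f^{(k)})>0$. Since $k$ is even, $f^{(2k)}(x)=\int t^{2k}e^{itx}\varphi(-t)\,d\mu$. Replacing $\rho(ht)$ by $\rho(0)$ and using (2), we get for every non-random $h\ge0$

$$\hat\theta(h)-\theta(h)=2\rho(0)S_n+O_p(hn^{-1/2}),\qquad S_n=\frac1n\sum_if^{(2k)}(X_i)-R(f^{(k)}).\tag{9}$$

Here $S_n$ is an average of independent, bounded, centred variables.

Next, $W(0)=0$ and $W'(h)=n\int(\psi+\dot\psi)(ht)\lambda(\bar gt)Q_n(t)\,d\mu$. Apply (3) twice: once using that $\psi+\dot\psi\in L^2$ and $\lambda$ is bounded, and once using that $|\psi+\dot\psi|\le Cu^{2k}$ and $u^{2k}\lambda\in L^2$. This gives

$$\mathbb E|W'(h)|\le C\min\{h^{-1/2},\,h^{2k}\bar g^{-2k-1/2}\}.\tag{10}$$

*Consistency.* By (6), $nh_0^{2k+1}\to R(K)/\theta(0)=c_0^{2k+1}$. Integrating (10) gives $\mathbb E\sup_{h\le\delta}|W(h)|\le C\sqrt\delta$ for every $\delta>0$. As $H\to0$ in probability, $W(H)=o_p(1)$, and also $\hat\theta(H)=\theta(0)+o_p(1)$. So (5) reads

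$$R(K)=nH^{2k+1}\{\theta(0)+o_p(1)\}+o_p(1).$$

Hence $\Delta=H/h_0-1\to0$ in probability.

*Linearization.* Put $b=\max(h_0,\bar g)$ and $\tau_n=h_0^{2k+1}b^{-2k-1/2}$. For $\varepsilon<1/2$, integrating (10) gives

$$\mathbb E\sup_{|h/h_0-1|\le\varepsilon}|W(h)-W(h_0)|\le C\varepsilon\tau_n .$$

Thus $W(H)=W(h_0)+o_p(\tau_n)$. The Lipschitz property gives $\hat\theta(H)=\hat\theta(h_0)+O(h_0|\Delta|)$, and $h_0^{k+1}=o(n^{-1/2})$. Subtracting (6) at $h_0$ from (5) at $H$, we obtain

$$nh_0^{2k+1}\Big[\{(1+\Delta)^{2k+1}-1\}\hat\theta(H)+O(h_0|\Delta|)+\hat\theta(h_0)-\theta(h_0)\Big]+W(h_0)=o_p(n^{-1/2}+\tau_n)+O_p(\xi_n).$$

Divide by $R(K)$ and use (9):

$$\{2k+1+o_p(1)\}\Delta=-\frac{2S_n}{R(f^{(k)})}-\frac{W(h_0)}{R(K)}+o_p(n^{-1/2}+\tau_n)+O_p(n^{-1+1/l}).\tag{11}$$

The last term is $o_p(n^{-r})$ in all three cases, since $1-1/l>r$.

*The three rates.* We have

$$\frac{W(h_0)}{\tau_n}=n\sqrt b\int\alpha_n(bt)Q_n(t)\,d\mu,\qquad\alpha_n(u)=u^{2k}\rho(h_0u/b)\,\lambda(\bar gu/b),$$

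with $b\to0$ and $nb\to\infty$.

If $l\le2k$, then $\bar g/h_0\to0$, so eventually $b=h_0$. Thus $\alpha_n\to\psi$ with $|\alpha_n|\le C|\psi|$, and $\tau_n\sim c_0^{1/2}n^{-1/(4k+2)}$. The term $W(h_0)$ dominates (11). Lemma 4 and $R(\psi)=2\pi R(\Psi)$ give i).

If $l\ge2k+2$, then $h_0/\bar g\to0$, so eventually $b=\bar g$. Thus $\alpha_n\to\rho(0)u^{2k}\lambda$ with $|\alpha_n|\le Cu^{2k}\lambda$. Lemma 4 applies with $R(\alpha)=2\pi\rho(0)^2R(\bar L^{(2k)})$, and

$$\tau_n\sim\frac{R(K)}{\rho(0)R(f^{(k)})}\,\bar C_0^{-2k-1/2}\,n^{-(2l-4k-1)/(2l)}.$$

For $l\le4k$ we have $n^{-1/2}=o(\tau_n)$, so $W(h_0)$ dominates (11), which gives ii). For $l\ge4k+2$ we have $\tau_n=o(n^{-1/2})$, so $S_n$ dominates, and the classical central limit theorem gives iii). ∎

## 6. The condition on the pilot

This section is not needed for the proof. It shows that, for every even $l$, condition (4) at the points $h_{0n}$ alone does not even imply consistency.

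Let $K$ and $f$ be the standard normal density, and define $L$ by $\varphi_L(u)=(1+2u^l)e^{-u^l}$. Then (K1)–(K3) and (D) hold. Since $\lambda(u)=1+2u^l+O(u^{2l})$, we can fix a small $g_*>0$ such that

$$J=\int\lambda(g_*t)|\varphi(t)|^2d\mu>R(f).$$

Choose inductively $x_j\downarrow0$ outside the set $\{h_{0n}\}$, and $n_j\uparrow\infty$, so that

$$I_j=[h_{0n_j}/2,\,2h_{0n_j}]\subset(x_{j+1},x_j).$$

Start from $C_0(h)=\exp(h^{2k})$, which satisfies (G) and (4). Modify it on disjoint closed neighbourhoods of the $x_j$ that avoid every $h_{0n}$ and every $I_i$, keeping it smooth and positive, so that $C_0(x_j)=g_*n_j^{1/l}$. Condition (4) still holds.

Along $n=n_j$, the pilot at $x_j$ equals $g_*$, and $n_jx_j\to\infty$. So (1) and (2) give $M^*(x_j)\to-J$ in probability. On $I_j$ the criterion is unchanged, and Lemma 2 for the original $C_0$ gives $\inf_{I_j}M^*\ge-R(f)-o_p(1)$. Since $J>R(f)$, with probability tending to one no global minimizer of $M^*$ lies in $I_j$.
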